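\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\vp}{\varepsilon}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\ov}{\overline}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\zz}{\mathbf z}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Quantum Expanders and Gaussian Sums:\\ the Best Constant for Matrix Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pisier proved that the moments of the Schatten norms of $\sum a_j\otimes U_j\otimes\bar U_j(1-P)$, with $U_j$ Haar unitary, are dominated by those of a decoupled Gaussian sum. We show that the best constant valid in all dimensions, for all Schatten norms and for matrix coefficients of all sizes is $9\pi^2/32$. With independent Haar unitaries in place of the Gaussian matrices the inequality can be reversed, and the best constants in both directions tend to $\pi^2/4$ as the dimension grows. We also find the limiting constants for traceless tensors of any fixed degree. The main step computes, asymptotically, how far a random tuple of tensor products is from the set of all tuples of tensor powers of unitaries.
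\end{abstract}

Let $U$ be uniformly distributed on $U(N)$, and let $Y$ be an $N\times N$ matrix with independent centered complex Gaussian entries of variance $1/N$. Subscripts and primes will indicate independent copies. Let $\tau$ be the normalized trace on any matrix algebra, and $L_1,L_2$ the associated spaces. The symbol $\|\cdot\|_q$ stands for the Schatten norm and $\|\cdot\|$ for the operator norm. We identify $x\otimes\bar y$ with the operator $\xi\mapsto x\xi y^*$ on $L_2$, and $P$ is the orthogonal projection onto $\CC I$.

In \cite{P2} Pisier proved that there is an absolute constant $C$ such that, for all $N,n,m$, all $a_j\in M_m$, $1\le p<\infty$ and $1\le q\le\infty$,
\begin{equation}\label{pis}
\E\Big\|\sum_1^n a_j\otimes (U_j\otimes\bar U_j)(1-P)\Big\|_q^p\le C^p\,\E\Big\|\sum_1^n a_j\otimes Y_j\otimes\bar Y'_j\Big\|_q^p .
\end{equation}
This serves in \cite{Pq} as a substitute for Hastings's theorem \cite{Ha} on quantum expanders. The proof pays one factor for a polar decomposition and a second one for a decoupling, and the resulting spectral bound is weaker than Hastings's. Is either of these losses necessary? Our main result is that both are, and that they multiply.

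Given random square matrices $X,X'$, let $C(X,X')$ be the least $C$ such that
$$\E\Big\|\sum_1^n a_j\otimes X_j\Big\|_q^p\le C^p\,\E\Big\|\sum_1^n a_j\otimes X'_j\Big\|_q^p$$
for all $n,m,p,q$ and all $a_j\in M_m$. (Here, exceptionally, $X'$ need not be a copy of $X$.) Let $C_{n,p}(X,X')\le C(X,X')$ be the least constant when $n,p$ are fixed and $q=\infty$, the size $m$ remaining arbitrary. By $n,N\to\infty$ we mean $\min(n,N)\to\infty$.

\begin{thm}\label{t1}
Let $X=(U\otimes\bar U)(1-P)$. For every $N$ we have $C(X,Y\otimes\bar Y')\le 9\pi^2/32$, and for every $1\le p<\infty$
$$\lim_{n,N\to\infty}C_{n,p}(X,Y\otimes\bar Y')=\frac{9\pi^2}{32}.$$
In particular, the best absolute constant in \eqref{pis} is $9\pi^2/32=2.7758\ldots$
\end{thm}

Since $Y$ is unbounded, \eqref{pis} has no converse. Its unitary version has one.

\begin{thm}\label{t2}
Let $N\ge2$, let $X$ be as above and $X'=U\otimes\bar U'$. Then $C(X,X')$ and $C(X',X)$ are both at most
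$$K_N=\frac{\pi^2}4\Big(1-\frac1{N^2}\sum_{l=1}^N\frac1{2l-1}\Big)^{-1}\le\frac{3\pi^2}8 .$$
For every $1\le p<\infty$, both $C_{n,p}(X,X')$ and $C_{n,p}(X',X)$ tend to $\pi^2/4$ when $n,N\to\infty$.
\end{thm}

We will treat all degrees at once. Fix integers $r,s\ge0$ with $k=r+s\ge1$, and set
$$\rho(x^1,\dots,x^k)=x^1\otimes\cdots\otimes x^r\otimes\ov{x^{r+1}}\otimes\cdots\otimes\ov{x^k},\qquad \rho(u)=\rho(u,\dots,u).$$
Let $Z$ be either $Y$ (the Gaussian case) or $U$ (the unitary case). Let $\ZZ=(Z^1,\dots,Z^k)$ consist of independent copies of $Z$, and put
$$\gamma=\lim_{N\to\infty}\E\,\tau|Z^1+\cdots+Z^k|,\qquad \kappa=(\gamma/k)^k .$$
In the Gaussian case $\gamma=8\sqrt k/(3\pi)$, so that $1/\kappa=k^{k/2}(3\pi/8)^k$. In the unitary case $\gamma$ is the $L_1$-norm of a sum of $k$ free Haar unitaries, which equals $4/\pi$ for $k=2$. Thus for $k=2$ the two values of $1/\kappa$ are $9\pi^2/32$ and $\pi^2/4$.

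A tensor in $(\CC^N)^{\otimes r}\otimes(\ov{\CC^N})^{\otimes s}$ is called traceless if its $rs$ contractions vanish. For $r=s=1$ the traceless tensors form the range of $1-P$.

\begin{thm}\label{t3}
For each large $N$, let $\Pi$ be the orthogonal projection onto a nonzero $\rho(U(N))$-invariant space of traceless tensors. Then, for every $1\le p<\infty$,
$$\lim_{N\to\infty}C(\rho(U)\Pi,\rho(\ZZ))=\lim_{n,N\to\infty}C_{n,p}(\rho(U)\Pi,\rho(\ZZ))=1/\kappa .$$
In the unitary case, if $\Pi$ is the projection onto all the traceless tensors, this remains true with $\rho(U)\Pi$ and $\rho(\ZZ)$ exchanged.
\end{thm}

All the lower bounds come from the next statement.

\begin{thm}\label{t4}
Let
$$\Gamma=\sup_{u_1,\dots,u_n\in U(N)}\Big\|\sum_1^n\rho(\ZZ_j)\otimes\ov{\rho(u_j)}\Big\| .$$
Then $\Gamma/n\to\kappa$ in $L_p(\PP)$ when $n,N\to\infty$, for every $p<\infty$.
\end{thm}

For instance, let $\delta<1-4/\pi^2$ and let $n,N$ be large. In the terminology of \cite{Pq}, a random tuple $(U_j\otimes\bar U_j')$ is then, with high probability, $\delta$-separated from \emph{every} tuple $(u_j\otimes\bar u_j)$. This fails for $\delta>1-4/\pi^2$.

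Let us indicate what was known. The argument of \cite{P2} gives \eqref{pis} with a constant $2/\chi_N$. Gonz\'alez-Guill\'en, Junge and Nechita \cite{GJN} extended it to random isometries and showed that
\begin{equation}\label{chi}
\chi_N=\frac{\E(\tr|Y|)^2-1}{N^2-1}\longrightarrow\Big(\frac8{3\pi}\Big)^2 .
\end{equation}
So the asymptotic upper bound $9\pi^2/32$ is due to these authors. What is new in Theorem \ref{t1} is its optimality, together with its validity for each $N$. The polar decomposition method goes back to \cite{MP}, and the factor $k^{k/2}$ is familiar from the decoupling of Gaussian chaos (see \cite{Kw}). In another direction, the strong convergence theorems of \cite{BC,MS,CGV} give the exact limit of the norm of $\sum a_j\otimes\rho(U_j)\Pi$ for fixed coefficients. The constants above cannot be seen in that regime (see Remark \ref{size}).

The upper bounds are proved in \S1. In \S2 we collect three estimates on random tuples. In \S3 we show that a vector which nearly norms the operator in Theorem \ref{t4} must match the factors of $\rho(\ZZ_j)$ with those of $\rho(u_j)$, one by one. The proofs are completed in \S4.

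We will use two classical facts. Firstly, let $f$ be a real function of finitely many independent copies of $Z$, which is $L$-Lipschitz for the $\ell_2$-sum of the $L_2$-norms. Then
\begin{equation}\label{conc}
\PP\{f>\E f+t\}\le\exp(-N^2t^2/12L^2)\qquad(t>0).
\end{equation}
See \cite[Corollary 17]{MM} for the unitary case. Since $\E\|Y\|\to2$, it follows that each moment of $\|Z\|$ is bounded in $N$, as is $(\E\|Z\|^{2N})^{1/2N}$, and that $\PP\{\|Z\|>3\}$ is exponentially small in $N$.

Secondly, by \cite{V}, the normalized trace of any $*$-polynomial in $\ZZ$ converges in probability to its value on a free circular, respectively free Haar unitary, family. The limiting spectral law of $|Z^1+\cdots+Z^k|$ has compact support and no atom at $0$. Indeed, it is a quarter circle law in the Gaussian case. In the unitary case it is $\delta_1$ for $k=1$, and for $k\ge2$ it is the image under $|\cdot|$ of Kesten's law \cite{Ke} for the $k$-regular tree.

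\section{Upper bounds}

The sum $S=Z^1+\cdots+Z^k$ is almost surely invertible. In this section we realize $U$ through the polar decomposition $S=U|S|$, and we set
$$B^l=U^*Z^l,\qquad \Lambda=\E\,\rho(B^1,\dots,B^k).$$
Replacing each $Z^l$ by $vZ^l$, with $v$ unitary, changes $U$ into $vU$ and fixes $(B^l)$. Hence $U$ is indeed uniform, and it is independent of $(B^l)$. Replacing each $Z^l$ by $Z^lv$ shows that $(v^*B^lv)$ has the law of $(B^l)$. Hence $\Lambda$ commutes with $\rho(U(N))$.

\begin{lem}\label{up}
Let $\Pi$ be an orthogonal projection commuting with $\rho(U(N))$.

{\rm(i)} If $\Pi\Lambda\Pi$ is invertible on the range of $\Pi$, then $C(\rho(U)\Pi,\rho(\ZZ))\le\|(\Pi\Lambda\Pi)^{-1}\|$.

{\rm(ii)} In the unitary case, $C(\rho(\ZZ),\rho(U)\Pi)\le|\tau(\Pi\Lambda)|^{-1}$.
\end{lem}

\begin{proof}
We have $\E(\rho(\ZZ)\,|\,U)=\rho(U)\Lambda$, and hence
$$\rho(U)\Pi=\Pi\,\E(\rho(\ZZ)\,|\,U)\,\Pi(\Pi\Lambda\Pi)^{-1}.$$
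So (i) follows from Jensen's inequality.

For (ii), regard $\rho$ as an irreducible representation of $G=U(N)^k$, and write $\rho(U)\Pi=X(\ZZ)$, where $X$ is a bounded function on $G$. Let $\lambda=\E\,\tau(\rho(\ZZ)^*X(\ZZ))=\tau(\Lambda^*\Pi)$. For $g\in G$, the substitution $x=h^{-1}gh'^{-1}$ and Schur's lemma give
$$\iint\rho(h)X(h^{-1}gh'^{-1})\rho(h')\,dh\,dh'=\rho(g)\iint\rho(h')^*\rho(x)^*X(x)\rho(h')\,dx\,dh'=\lambda\rho(g).$$
Thus $\lambda\sum a_j\otimes\rho(\ZZ_j)$ is the average over $h,h'$ of
$$(1\otimes\rho(h))\Big(\sum a_j\otimes X(h^{-1}\ZZ_jh'^{-1})\Big)(1\otimes\rho(h')).$$
For fixed $h,h'$, the Schatten norm of this matrix is distributed as that of $\sum a_j\otimes X(\ZZ_j)$. We conclude by convexity.
\end{proof}

\begin{lem}\label{lam}
When $N\to\infty$, we have $\tau(B^l)\to\gamma/k$ in probability and $\|\Lambda-\kappa I\|_{L_2}\to0$.
\end{lem}

\begin{proof}
Fix $\vp>0$. The limiting law of $|S|$ has no atom at $0$, so there is a real polynomial $f$ such that
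$$\|U-Sf(S^*S)\|_{L_2}=\|1-|S|f(|S|^2)\|_{L_2}<\vp$$
with probability tending to $1$. The variables $\tau(f(S^*S)S^*Z^l)$ converge in probability to a constant, which by symmetry does not depend on $l$. As $\vp$ is arbitrary, $\tau(B^l)-\tau(B^{l'})\to0$ in probability. Since $\sum_l\tau(B^l)=\tau|S|\to\gamma$, the first assertion follows.

All the variables involved are bounded in every $L_p(\PP)$, so $\tau(\Lambda)\to\kappa$. Let $(\tilde B^l)$ be an independent copy of $(B^l)$. Then $\tau(\Lambda^*\Lambda)$ is the mean of the product of the $k$ numbers $\tau(\tilde B^{l*}B^l)$, the last $s$ of them being conjugated. For $v$ uniform in $U(N)$, Schur's orthogonality relations show that $\tau(vx^*v^*y)$ has mean $\ov{\tau(x)}\tau(y)$ and variance at most $\|x\|_{L_2}^2\|y\|_{L_2}^2/(N^2-1)$. By conjugation invariance, $\tau(\tilde B^{l*}B^l)\to(\gamma/k)^2$ in probability. Therefore $\tau(\Lambda^*\Lambda)\to\kappa^2$, which proves the second assertion.
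\end{proof}

\begin{lem}\label{two}
Let $r=s=1$ and $N\ge2$. Then $(1-P)\Lambda(1-P)=\lambda_N(1-P)$, where $\lambda_N=\chi_N/2$ in the Gaussian case, and $(N^2-1)\lambda_N=N^2/K_N$ in the unitary case.
\end{lem}

\begin{proof}
The range of $1-P$ is irreducible, so such a scalar $\lambda_N$ exists. Since $\tr(P\Lambda)=\E\,\tau(Z^1Z^{2*})=0$, we have
$$(N^2-1)\lambda_N=\E\big(\tr B^1\ \ov{\tr B^2}\big).$$
In the Gaussian case write $Z^1,Z^2=(Y\pm Y')/\sqrt2$. Then $B^1,B^2=(|Y|\pm U^*Y')/\sqrt2$. Given $Y$, the variable $\tr(U^*Y')$ is centered with variance $1$. So the mean above is $(\E(\tr|Y|)^2-1)/2$.

In the unitary case, write the Haar unitary $W=Z^{1*}Z^2$ as $e^{i\Theta}$, with the spectrum of $\Theta$ in $(-\pi,\pi)$. Then $U=Z^1e^{i\Theta/2}$, $B^1=e^{-i\Theta/2}$ and $B^2=e^{i\Theta/2}$. The $l$-th Fourier coefficient of $e^{-i\theta/2}$ is $2(-1)^l/(\pi(1+2l))$. The variables $\tr W^l$ $(l\in\mathbb Z)$ are orthogonal, and $\E|\tr W^l|^2=\min(|l|,N)$ for $l\ne0$ (see \cite{DE}). Therefore
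$$\E(\tr e^{-i\Theta/2})^2=\frac4{\pi^2}\Big(N^2-2\sum_{l\ge1}\frac{\min(l,N)}{4l^2-1}\Big)=\frac4{\pi^2}\Big(N^2-\sum_{l=1}^N\frac1{2l-1}\Big).\qedhere$$
\end{proof}

Let $\beta=8/(3\pi)$ and $\beta_N=\E\,\tau|Y|$, so that $\beta_N\to\beta$. This sequence has recently been studied in detail in \cite{Hu,BD,AP}. Like \cite{BD,AP}, we use the recurrence from \cite{CMOS}. We include the short argument for the bound that we need.

\begin{lem}\label{chil}
For every $N\ge2$ we have $\chi_N\ge\beta^2$.
\end{lem}

\begin{proof}
Recall that $|\det(\sqrt NY)|^2$ is distributed as a product of independent gamma variables of parameters $1,\dots,N$. For $N=2$ this gives $\E(\tr|Y|)^2=2+2\E|\det Y|=2+3\pi/8$. Hence $\chi_2>0.726>\beta^2$.

Let $\mu_N=N^{3/2}\beta_N$. Then $\mu_N=\int_0^\infty\sqrt x\,\varphi_N(x)dx$, where $\varphi_N=e^{-x}\sum_{j<N}L_j^2$ and the $L_j$ are the Laguerre polynomials. From
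$$xL_j'=j(L_j-L_{j-1})=(j+1)L_{j+1}-(j+1-x)L_j$$
one gets $(x\varphi_N)'=NL_NL_{N-1}e^{-x}$, and then $x(x\varphi_N)''=N^2(L_N^2-L_{N-1}^2)e^{-x}$. Multiplying by $\sqrt x$ and integrating by parts twice, we find
$$\mu_{N+1}-2\mu_N+\mu_{N-1}=\frac3{4N^2}\mu_N,\qquad\mu_0=0,\quad\mu_1=\frac{\sqrt\pi}2 .$$
In particular, with $c=0.059$,
$$\beta_3=\frac{107}{128}\sqrt{\pi/3}>0.8554>\beta+c/9 .$$

We claim that $\beta_N\ge\beta+c/N^2$ for all $N\ge3$. The function $g(x)=\beta x^{3/2}+cx^{-1/2}$ satisfies $g''=3g/(4x^2)$. As $g''$ is convex, $g(N+1)-2g(N)+g(N-1)\ge g''(N)$. Thus, for $\vp>0$, the sequence $e_N=(1+\vp)\mu_N-g(N)$ satisfies
$$e_{N+1}-2e_N+e_{N-1}\le\frac3{4N^2}e_N\quad(N\ge4),\qquad e_3>0,\qquad e_N\to+\infty .$$
It cannot have a negative minimum on $\{N\ge3\}$, and the claim follows when $\vp\to0$.

Finally, $W=N\tr|Y|^2$ is a gamma variable of parameter $N^2$, independent of $Y/\|Y\|_2$. Hence ${\rm Var}(W)=N^2$ and ${\rm Cov}(\tr|Y|,W)=N\beta_N/2$. By Cauchy--Schwarz, ${\rm Var}(\tr|Y|)\ge\beta_N^2/4$. So for $N\ge3$
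$$\E(\tr|Y|)^2-1\ge(N^2+\tfrac14)\beta_N^2-1\ge(N^2-1)\beta^2+2\beta c-(1-\tfrac54\beta^2).$$
This suffices, because $2\beta c>0.1>1-\frac54\beta^2$.
\end{proof}

\section{Random tuples}

The first lemma says that, asymptotically, the trace norm of $S$ cannot be increased by placing normalized weights on both sides of its terms. We use an expected characteristic polynomial, expanded in minors as in \cite{MSS}.

\begin{lem}\label{L1}
There is a sequence $\delta_N\to0$ such that, for all $x_l,y_l$ in the unit ball of $L_2(M_N)$,
$$\E\,\tau\Big|\sum_{l=1}^ky_l^*Z^lx_l\Big|\le\gamma+\delta_N .$$
\end{lem}

\begin{proof}
Write $X=\sum y_l^*Z^lx_l=y^*Mx$. Here $M=Z^1\oplus\cdots\oplus Z^k$, and $x,y$ are the $kN\times N$ matrices obtained by stacking the $x_l$ and the $y_l$. For $t>0$ the Cauchy--Binet formula gives
$$\det(1+t^{-2}X^*X)=\sum_{|I|=|J|}t^{-2|I|}|\det X_{IJ}|^2,\qquad
\det X_{IJ}=\sum_{A,B}\ov{\det y_{AI}}\,\det M_{AB}\,\det x_{BJ}.$$
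Say that a set of indices has type $\dd=(d_1,\dots,d_k)$ if it has $d_l$ elements in the $l$-th block. Put $|\dd|=\sum d_l$ and $d_0=N-|\dd|$. The minor $\det M_{AB}$ vanishes unless $A$ and $B$ have the same type $\dd$. The law of $M$ is invariant on both sides under diagonal unitaries, so distinct minors are orthogonal. It is also invariant under permutations inside the blocks, so $\E|\det M_{AB}|^2=c_\dd$ depends only on the type. Therefore
\begin{equation}\label{cb}
\E\det(1+t^{-2}X^*X)=\sum_{|\dd|\le N}t^{-2|\dd|}c_\dd D_\dd(x)D_\dd(y),
\end{equation}
where $D_\dd(x)$ is the sum of $|\det x_{BJ}|^2$ over all $B$ of type $\dd$ and all $J$ with $|J|=|\dd|$.

By Cauchy--Binet again,
$$\sum_\dd D_\dd(x)\,\theta_0^{d_0}\cdots\theta_k^{d_k}=\det\Big(\theta_0I+\sum_{l=1}^k\theta_lx_l^*x_l\Big).$$
Fix $\dd$ and take $\theta_l=d_l/N$ for $0\le l\le k$, with the convention $0^0=1$. The matrix on the right is positive with normalized trace at most $1$, so its determinant is at most $1$. Thus $D_\dd(x)\prod\theta_l^{d_l}\le1$. When all the $x_l$ equal $I$, the left side is the multinomial expansion of $1=(\sum\theta_l)^N$. It has at most $(N+1)^k$ terms, and the term of index $\dd$ is the largest. Hence $D_\dd(x)\le(N+1)^kD_\dd(I,\dots,I)$, and \eqref{cb} yields
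$$\E\det(1+t^{-2}X^*X)\le(N+1)^{2k}\,\E\det(1+t^{-2}S^*S).$$

Let $\phi_t(v)=\log(1+v^2/t^2)$. Since $|\phi_t'|\le1/t$, the function $f=\tr\phi_t(|S|)$ is $(N\sqrt k/t)$-Lipschitz in $\ZZ$. By \eqref{conc}, $\E e^f\le c(t)e^{\E f}$, with $c(t)\ge1$ independent of $N$. Moreover $\E\,\tau|X|^2\le k$. Applying Jensen's inequality in these two ways, we get
$$\E\,\tau\phi_t(|X|)-\E\,\tau\phi_t(|S|)\le\min\Big\{\frac{\log(c(t)(N+1)^{2k})}N,\ \log\Big(1+\frac k{t^2}\Big)\Big\}.$$
Now integrate over $t>0$. Since $\int_0^\infty\phi_t(v)dt=\pi v$, the left side becomes $\pi(\E\,\tau|X|-\E\,\tau|S|)$. The integral of the right side tends to $0$ by dominated convergence.
\end{proof}

We will need weights that depend on the sample. For an integer $R$, let $\cl E(R)$ be the set of subspaces $E\subset L_2(M_N)$ that have an orthonormal basis of at most $R$ elements, each of operator norm at most $R$. For $\zz=(z^1,\dots,z^k)\in M_N^k$ let
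$$h_E(\zz)=\sup\ \tau\Big|\sum_{l=1}^k(y_l^*z^lx_l)^{\#}\Big| .$$
The supremum is over all $x_l,y_l$ in the unit ball of $E$, and over the $2^k$ ways of letting $\#$ be, in each term, either the identity or entrywise complex conjugation.

\begin{lem}\label{unif}
Fix $R$. If $n\to\infty$ and $n\le N$, then
$$\sup_{E\in\cl E(R)}\frac1n\sum_1^n(h_E(\ZZ_j)-\gamma)_+\to0\quad\text{in probability.}$$
\end{lem}

\begin{proof}
The unit ball of $E\in\cl E(R)$ is bounded by $R^{3/2}$ in operator norm. So the functions in the definition of $h_E$, and $h_E$ itself, are $L$-Lipschitz with $L=\sqrt kR^3$. Since $\bar Z$ has the law of $Z$, Lemma \ref{L1} bounds the mean of each of the former by $\gamma+\delta_N$.

Let $0<\vp<1$. Restricting $x_l,y_l$ to an $\vp$-net of the unit ball of $E$, of cardinality at most $(3/\vp)^{2R}$, changes $h_E(\zz)$ by at most $2\vp\sum\|z^l\|$. We are then left with a bounded number of variables, whose fluctuations are $O(L/N)$ by \eqref{conc}. As $\vp$ is arbitrary,
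$$\sup_{E\in\cl E(R)}\E(h_E(\ZZ)-\gamma)_+\to0 .$$
For fixed $E$, the average in the statement is $(L/\sqrt n)$-Lipschitz. So for large $N$ it exceeds $2\vp$ with probability at most $\exp(-nN^2\vp^2/12L^2)$.

The admissible bases of a given length have an $\vp$-net, for the maximum of the $L_2$-distances, of cardinality at most $(3/\vp)^{2RN^2}$. Since $n\to\infty$, a union bound handles all the corresponding subspaces at once. With probability tending to $1$ we have $\|Z_j^l\|\le3$ for all $j,l$, because $n\le N$. On that event, passing to the net changes each $h_E(\ZZ_j)$ by at most $6k\sqrt R\,\vp$. This proves the lemma.
\end{proof}

The last estimate is a form of the tensor product expander property of \cite{HH}. We prove it along the lines of \cite{P2}.

\begin{lem}\label{gap}
Let $M(\ZZ)$ be a tensor product of $\ell$ factors, each being one of the $Z^l$ or $\ov{Z^l}$, with repetitions allowed. Then, with $c_\ell$ depending only on $\ell$,
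$$\E\Big\|\sum_1^n\big(M(\ZZ_j)-\E M(\ZZ)\big)\Big\|\le c_\ell\sqrt n .$$
\end{lem}

\begin{proof}
Let $b_j\in M_{N^{\ell-1}}$. By Wick's formula, the trace of any word in the $Y_j,Y_j^*$ has a nonnegative mean. Hence, as in \cite{HT},
$$\E\tr\Big|\sum b_j\otimes Y_j\Big|^{2N}\le N^{\ell-1}\E\tr\Big|\sum\|b_j\|Y_j\Big|^{2N}\le N^\ell\Big(\sum\|b_j\|^2\Big)^N\E\|Y\|^{2N}.$$
Thus $\E\|\sum b_j\otimes Y_j\|\le c'_\ell(\sum\|b_j\|^2)^{1/2}$.

The Maurey--Pisier inequality \cite[Theorem 2.2]{P86} states that
$$\E\|f(g)-\E f(g)\|\le\frac\pi2\,\E\|Df(g)g'\|$$
when $f$ is a polynomial with values in a normed space and $g,g'$ are independent copies of a centered Gaussian vector. In the Gaussian case apply it to $f=\sum M(\ZZ_j)$. The derivative is a sum of $\ell$ terms. Up to the order of the factors and to conjugation, each is of the form $\sum b_j\otimes Y_j'$, with $(b_j)$ independent of $(Y'_j)$ and $\E\|b_j\|^2$ bounded. This settles the Gaussian case.

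For the unitary case write $Y^l=U^l|Y^l|$, and let $A=\E M(|Y^1|,\dots,|Y^k|)$. The conditional expectation of the centered Gaussian sum, given the unitary parts, is the centered unitary sum multiplied on the right by $A$. So it suffices to bound $\|A^{-1}\|$. By operator concavity of the logarithm,
$$\log A\ge\E\log M(|Y^1|,\dots,|Y^k|)=\ell\,(\E\,\tau\log|Y|)\,I .$$
If $\psi$ is the digamma function, the law of $|\det Y|$ recalled earlier gives
$$2\E\,\tau\log|Y|=\frac1N\sum_{j=1}^N\psi(j)-\log N=\psi(N+1)-1-\log N\ge-1 .$$
Hence $\|A^{-1}\|\le e^{\ell/2}$.
\end{proof}

\section{Matching the factors}

This section is deterministic. All the data depend on an index $\nu\to\infty$, often omitted, and $N\to\infty$. For $1\le j\le n$ we are given $\zz_j=(z_j^1,\dots,z_j^k)\in M_N^k$, and we put $z_j=z_j^1\otimes\cdots\otimes z_j^k$. We also put $\hat Z=Z^1\otimes\cdots\otimes Z^k$. We assume:
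\begin{itemize}
\item[(a)] $\|z_j^l\|\le3$ for all $j,l$.
\item[(b)] For $t=1,2$,\quad $\big\|\frac1n\sum_jz_j^{\otimes t}\otimes\ov{z_j^{\otimes t}}-\E\,\hat Z^{\otimes t}\otimes\ov{\hat Z^{\otimes t}}\big\|\to0$.
\item[(c)] For every $R$,\quad $\sup_{E\in\cl E(R)}\frac1n\sum_j(h_E(\zz_j)-\gamma)_+\to0$.
\end{itemize}

\begin{lem}\label{main}
Under these assumptions, for any choice of $u_j\in U(N)$,
$$\limsup_\nu\Big\|\frac1n\sum_1^nz_j\otimes\ov{\rho(u_j)}\Big\|\le\kappa .$$
\end{lem}

\begin{proof}
Write $w_j=\rho(u_j)=w_j^1\otimes\cdots\otimes w_j^k$, so that each $w_j^i$ is $u_j$ or $\bar u_j$. Our operator is $T_\nu\xi=\frac1n\sum z_j\xi w_j^*$, acting on $L_2(M_{N^k})$ with $\langle\xi,\eta\rangle=\tau(\eta^*\xi)$. Fix a free ultrafilter, along which all limits below are taken. Let $\cl H$ be the ultraproduct of these Hilbert spaces and $T=(T_\nu)$. Since $\|T\|=\lim\|T_\nu\|$, it suffices to show that $\|T\|\le\kappa$.

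Call a vector \emph{flat} if it has a representative that is bounded in operator norm. Let $\cl F\subset\cl H$ be the closure of the space of flat vectors, and $P_{\cl F}$ the projection onto it.

\medskip\noindent\emph{Step 1: $T=P_{\cl F}TP_{\cl F}$.}
We borrow a device from the proof of \cite[Lemma 1.11]{Pq}. Write $\xi=|\xi^*|^{1/2}v|\xi|^{1/2}$ with $v$ unitary, and likewise for $\eta$. By Cauchy--Schwarz,
$$|\tau(\eta^*z_j\xi w_j^*)|^2\le\tau(|\eta^*|z_j|\xi^*|z_j^*)\ \tau(|\eta|w_j|\xi|w_j^*).$$
If $\xi,\eta$ are in the unit ball of $L_2$, the last factor is at most $1$. Since $\E\,\hat Zx\hat Z^*=\tau(x)I$, assumption (b) with $t=1$ gives
$$|\langle T_\nu\xi,\eta\rangle|^2\le\tau|\xi|\,\tau|\eta|+o(1),$$
uniformly in $\xi,\eta$. If $(\xi_\nu)\perp\cl F$, then $\tau|\xi_\nu|=\langle\xi_\nu,v_\nu\rangle\to0$. So $T$ and $T^*$ vanish on $\cl F^\perp$.

\medskip\noindent\emph{Step 2: the projections $Q_{li}$.}
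We view $L_2(M_{N^k})$ as a Hilbert tensor product of $2k$ spaces of dimension $N$, which we call the $k$ row legs and the $k$ column legs. For $a\in M_N$ and $b\in M_{N^{k-1}}$, let $a\otimes_{li}b$ be the tensor in which $a$ occupies the $l$-th row leg and the $i$-th column leg, and $b$ occupies the others. It differs from $a\otimes b$ by permutations of the rows and of the columns.

Let $Q_{li}$ be the projection of $\cl H$ onto the closed span of the vectors $(a_\nu\otimes_{li}b_\nu)$ with $\sup\|a_\nu\|<\infty$ and $\sup\|b_\nu\|_{L_2}<\infty$.

It has finite approximations. Let $E$ be a finite dimensional space of flat vectors in the ultraproduct of the spaces $L_2(M_N)$. Choose bounded representatives of an orthonormal basis of $E$. Their Gram matrices tend to the identity, so we may assume them orthonormal for all $\nu$ in a set of the ultrafilter. They span spaces $E_\nu\in\cl E(R)$, for some fixed $R$. Let $Q^E_{li}$ be the ultraproduct of the projections onto $E_\nu\otimes_{li}M_{N^{k-1}}$. As $E$ increases, $Q_{li}^E$ increases strongly to $Q_{li}$.

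We need three properties of these projections.

(1) \emph{They commute, and $Q_{li}Q_{l'i'}=0$ if exactly one of the equalities $l=l'$, $i=i'$ holds.} If $l\ne l'$ and $i\ne i'$, the approximating projections act on disjoint legs, so they commute. If $l\neq l'$, summing first over the index of the $i$-th column leg produces the matrix $N^{-1}aa'^*$. Hence
$$|\langle a\otimes_{li}b,\,a'\otimes_{l'i}b'\rangle|\le N^{-1}\|a\|\,\|a'\|\,\|b\|_{L_2}\|b'\|_{L_2}.$$
This gives $Q_{li}Q_{l'i}=0$. The case of a common row leg is symmetric.

(2) \emph{$Q_{li}\cl F\subset\cl F$, so $Q_{li}$ commutes with $P_{\cl F}$.} Indeed, $Q^E_{li}\xi$ is represented by $\sum e\otimes_{li}b_e$, where $e$ runs over the basis of $E_\nu$. The matrix $b_e$ is a slice of $\xi_\nu$ by the functional $\tau(e^*\,\cdot)$, so $\|b_e\|\le\|\xi_\nu\|$. Thus $Q_{li}^E$ preserves flatness.

(3) \emph{$Q_{li}$ commutes with $T$.} Let $\xi=(a_\nu\otimes_{li}b_\nu)$ be as above, and let $Q_{li}\eta=0$. Choose $j=j(\nu)$ maximizing $|\langle z_j\xi_\nu w_j^*,\eta_\nu\rangle|$. We have
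$$z_j\xi_\nu w_j^*=(z_j^la_\nu w_j^{i*})\otimes_{li}b'_\nu,$$
and by (a) this sequence lies in the range of $Q_{li}$. So the maximum tends to $0$, and $\langle T\xi,\eta\rangle=0$. The same argument applies to $T^*$.

\medskip\noindent\emph{Step 3: $T=T\sum_lQ_{li}$ for every $i$.}
For $A,A'\subset\{1,\dots,k\}$, consider the cut that separates the row legs in $A$ and the column legs in $A'$ from all the other legs. Let $\|x\|_{A,A'}$ be the largest Schmidt coefficient of $x\in L_2(M_{N^k})$ for this cut. Equivalently, it is the maximum of $|\langle x,y\rangle|$ over the unit vectors $y$ that are elementary tensors for the cut.

Let $F_A$ be the unitary on $(\CC^N)^{\otimes k}\otimes(\CC^N)^{\otimes k}$ that exchanges the two copies of the factors in $A$. We abbreviate $\{i\}$ to $i$. Expanding a Schmidt decomposition gives the standard fact that $\langle F_Ax^{\otimes2}F_{A'},x^{\otimes2}\rangle$ is the sum of the fourth powers of the Schmidt coefficients. Thus
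\begin{equation}\label{swap}
\|x\|_{A,A'}^4\le\langle F_Ax^{\otimes2}F_{A'},x^{\otimes2}\rangle\le\|x\|_{L_2}^2\|x\|_{A,A'}^2 .
\end{equation}

Let $\xi,\eta$ be flat, with bounded representatives denoted by the same letters. Put
$$\zeta_j=\eta^*z_j\xi,\qquad\xi'=\xi^{\otimes2}F_i(\xi^{\otimes2})^*,\qquad\eta'=\eta^{\otimes2}F_i(\eta^{\otimes2})^* .$$
Then $\langle T_\nu\xi,\eta\rangle=\frac1n\sum\langle\zeta_j,w_j\rangle$, and $w_j$ is an elementary unit tensor for the cut $(i,i)$. By convexity and \eqref{swap},
$$|\langle T_\nu\xi,\eta\rangle|^4\le\frac1n\sum_j\langle F_i\zeta_j^{\otimes2}F_i,\zeta_j^{\otimes2}\rangle=\Big\langle\frac1n\sum_jz_j^{\otimes2}\xi'(z_j^{\otimes2})^*,\eta'\Big\rangle .$$
The unitaries $u_j$ no longer appear. By (b) with $t=2$, the right side is $\langle\Phi\xi',\eta'\rangle+o(1)$, where $\Phi x=\E\,\hat Z^{\otimes2}x(\hat Z^{\otimes2})^*$.

The norm of $\Phi$ on $L_2$ is bounded in $N$. By right invariance of the $Z^l$, the map $\Phi$ factors through the orthogonal projection onto the commutant of the matrices $(v^1\otimes\cdots\otimes v^k)^{\otimes2}$, $v^l\in U(N)$. This commutant is spanned by the $F_A$. Their Gram matrix is the $k$-th tensor power of $\left(\begin{smallmatrix}1&1/N\\1/N&1\end{smallmatrix}\right)$, so it is at least $2^{-k}I$ for $N\ge2$. Also $\langle\xi',F_A\rangle=\langle F_A\xi^{\otimes2}F_i,\xi^{\otimes2}\rangle$. Using \eqref{swap} again, we obtain
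\begin{equation}\label{four}
|\langle T\xi,\eta\rangle|^4\le c_\eta\|\xi\|_{\cl H}^2\sum_A\lim\|\xi_\nu\|_{A,i}^2,
\end{equation}
where $c_\eta$ depends only on $k$ and $\sup\|\eta_\nu\|$.

Suppose that $|A|\ne1$. An elementary unit tensor for the cut $(A,i)$ is, up to permutations, the tensor product of an $N^{|A|}\times N$ matrix and an $N^{k-|A|}\times N^{k-1}$ matrix. Its rank is at most $N^{k-1}$, so its $L_1$-norm is at most $N^{-1/2}$. Hence $\|\xi_\nu\|_{A,i}\le N^{-1/2}\|\xi_\nu\|\to0$.

Suppose that $A=\{l\}$. Then $\|\xi_\nu\|_{l,i}=|\langle\xi_\nu,a\otimes_{li}b\rangle|$ for some $a,b$ of $L_2$-norm $1$. For $K>0$, split $a=a'+a''$ with $a'=a1_{[0,K]}(|a|)$. Then $\|a'\|\le K$ and $\|a''\otimes_{li}b\|_{L_1}\le1/K$. Therefore
$$\lim\|\xi_\nu\|_{l,i}\le\|Q_{li}\xi\|_{\cl H}+K^{-1}\sup\|\xi_\nu\|.$$

Letting $K\to\infty$, we deduce from \eqref{four} that
$$|\langle T\xi,\eta\rangle|^4\le c_\eta\|\xi\|^2_{\cl H}\sum_l\|Q_{li}\xi\|_{\cl H}^2 .$$
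The operator norm of $\xi$ does not occur here, so this inequality extends by continuity to all $\xi\in\cl F$. If $\xi\in\cl F$ and $Q_{li}\xi=0$ for every $l$, then $T\xi$ is orthogonal to all flat vectors, and $T\xi=0$ by Step 1. By (1), (2) and Step 1 we conclude that
$$T\Big(1-\sum_lQ_{li}\Big)=T\Big(1-\sum_lQ_{li}\Big)P_{\cl F}=0 .$$

\medskip\noindent\emph{Step 4: conclusion.}
For a permutation $\sigma$ of $\{1,\dots,k\}$, let $Q_\sigma=\prod_iQ_{\sigma(i)i}$. By (1), these projections are mutually orthogonal and their sum is $\prod_i\sum_lQ_{li}$. By (3) and Step 3,
$$T=\sum_\sigma Q_\sigma TQ_\sigma .$$
Since $Q^E_\sigma=\prod_iQ^E_{\sigma(i)i}$ tends strongly to $Q_\sigma$, it suffices to prove that $\|Q_\sigma^ETQ_\sigma^E\|\le\kappa$ for all $\sigma$ and $E$.

At the index $\nu$, this compression is the operator $\frac1n\sum_jA_j^1\otimes\cdots\otimes A_j^k$ on $E_\nu^{\otimes k}$, where $A_j^i$ is the compression to $E_\nu$ of $x\mapsto z_j^{\sigma(i)}xw_j^{i*}$. Fix $j$. For $l=\sigma(i)$ there are unit vectors $x_l,y_l\in E_\nu$ such that
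$$\|A_j^i\|=\tau(y_l^*z_j^lx_lw_j^{i*})=\tau\big((y_l^*z_j^lx_l)^\#u_j^*\big).$$
Here $\#$ is the conjugation exactly when $w_j^i$ is a conjugated factor, and we have used that the trace in question is real. The \emph{same} unitary $u_j$ now occurs for all $i$. Summing over $i$, we get
$$\sum_i\|A_j^i\|\le h_{E_\nu}(\zz_j)\le3k .$$
By the arithmetic-geometric mean inequality and (c),
$$\|Q_\sigma^ETQ_\sigma^E\|\le\lim\frac1n\sum_j\big(h_{E_\nu}(\zz_j)/k\big)^k\le(\gamma/k)^k=\kappa .\qedhere$$
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t4}]
Take for $u_j$ the unitary part of $\sum_lZ_j^l$, and test the operator on the vector $I$. With the notation of \S1 this gives
$$\Gamma/n\ge\Big|\frac1n\sum_j\tau\big(\rho(B_j^1,\dots,B_j^k)\big)\Big| .$$
By Lemma \ref{lam}, the right side tends to $\kappa$ in every $L_p(\PP)$. It remains to show that $(\Gamma/n-\kappa)_+\to0$ in $L_p(\PP)$. Since $\bar Z$ has the law of $Z$, we may replace $\rho(\ZZ_j)$ by $Z_j^1\otimes\cdots\otimes Z_j^k$.

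Consider first a sequence of pairs $(n,N)$ with $n\le N$ and $n\to\infty$, all the variables being defined on one probability space. We use the tail bound for $\|Z\|$ and Lemmas \ref{unif} and \ref{gap}. They show that every subsequence has a further subsequence along which, almost surely, (b) and (c) hold and (a) holds eventually. By Lemma \ref{main}, $(\Gamma/n-\kappa)_+\to0$ in probability. The convergence holds in $L_p(\PP)$ too, since $\Gamma/n\le\frac1n\sum_j\prod_l\|Z_j^l\|$ has bounded moments of all orders.

If $n>N$, cut $\{1,\dots,n\}$ into blocks with lengths between $\lfloor N/2\rfloor$ and $N$. Then $(\Gamma/n-\kappa)_+$ is at most a convex combination of the same quantities for the blocks, to which the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We start with the upper bounds. For $N\ge k$, the irreducible components of the space of traceless tensors have highest weights whose positive and negative parts are partitions of $r$ and $s$ (see \cite{Ko}). By Weyl's formula their dimensions are at least $cN^k$, with $c=c(k)>0$. The operator $A=\Pi(\Lambda-\kappa)\Pi$ commutes with $\rho(U(N))$. If it is nonzero, the top eigenspace of $A^*A$ is an invariant space of traceless tensors. Hence, by Lemma \ref{lam},
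$$c\|A\|^2\le\|A\|_{L_2}^2\le\|\Lambda-\kappa I\|_{L_2}^2\to0 .$$
Lemma \ref{up}(i) now gives $\limsup C(\rho(U)\Pi,\rho(\ZZ))\le1/\kappa$.

The space of all traceless tensors has codimension at most $rsN^{k-2}$. For the corresponding $\Pi$ we therefore have $\tau(\Pi\Lambda)\to\kappa$, and Lemma \ref{up}(ii) gives the upper bound in the reverse direction.

We turn to the lower bounds. Let $0<\vp<1/k$, let $\cl N$ be a finite $\vp$-net of $U(N)$ for the operator norm, and set
$$a_j=\bigoplus_{u\in\cl N^n}\ov{\rho(u_j)} .$$
On the one hand, $\|\sum a_j\otimes\rho(\ZZ_j)\|\le\Gamma$. On the other hand, the operator $\xi\mapsto\sum\rho(U_j)\Pi\xi\rho(U_j)^*$ takes $\Pi$ to $n\Pi$. Approximating each $U_j$ by a point of $\cl N$, we see that
$$\Big\|\sum a_j\otimes\rho(U_j)\Pi\Big\|\ge(1-k\vp)n$$
for every value of $(U_j)$. By Theorem \ref{t4}, $\liminf C_{n,p}(\rho(U)\Pi,\rho(\ZZ))\ge(1-k\vp)/\kappa$.

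For the reverse direction, let $\Omega\subset U(N)^{kn}$ be the set where $\Gamma\le(\kappa+\vp)n$. By Theorem \ref{t4}, $\PP(\Omega)\to1$. Let $\cl N'\subset\Omega$ be a finite $\vp$-net of $\Omega$ for the maximum of the operator norms, and set $a_j=\bigoplus_{\zz\in\cl N'}\ov{\rho(\zz_j)}$. Then $\|\sum a_j\otimes\rho(U_j)\Pi\|\le(\kappa+\vp)n$ everywhere, while $\|\sum a_j\otimes\rho(\ZZ_j)\|\ge(1-k\vp)n$ on $\Omega$. Hence
$$\liminf C_{n,p}(\rho(\ZZ),\rho(U)\Pi)\ge(1-k\vp)/(\kappa+\vp).$$
Let $\vp\to0$. Since $C_{n,p}\le C$, all the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The limits are the case $r=s=1$, $\Pi=1-P$ of Theorem \ref{t3}. For $N\ge2$, Lemmas \ref{up}, \ref{two} and \ref{chil} give
$$C(X,Y\otimes\bar Y')\le2/\chi_N\le2/\beta^2=9\pi^2/32,$$
and for $N=1$ we have $X=0$. In the unitary case, Lemmas \ref{up} and \ref{two} give $C(X,X')\le(1-N^{-2})K_N$ and $C(X',X)\le K_N$. Finally $N^{-2}\sum_1^N(2l-1)^{-1}\le1/3$ for $N\ge2$, so $K_N\le3\pi^2/8$.
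\end{proof}

\begin{rem}\label{pol}
Theorem \ref{t2} has a deterministic consequence. Letting $p\to\infty$, we obtain for $N\ge2$ and all $a_j\in M_m$ the polarization inequality
$$\sup_{u_j,v_j\in U(N)}\Big\|\sum_1^na_j\otimes u_j\otimes\bar v_j\Big\|\le K_N\sup_{u_j\in U(N)}\Big\|\sum_1^na_j\otimes u_j\otimes\bar u_j\Big\| .$$
The best constant here also tends to $\pi^2/4$ when $n,N\to\infty$. To see this, take $a_j=\ov{\rho(\zz_j)}$ for a single point $\zz\in\Omega$. These coefficients have size only $N^2$.
\end{rem}

\begin{rem}\label{size}
To come within a given error of $9\pi^2/32$ in \eqref{pis}, our proof needs only a fixed large $n$, and it uses coefficients of size $\exp O(nN^2)$. For $p\ge2$, some growth of this size is unavoidable. Indeed, fix $n,m,p$ and let $q=\infty$. By \cite{BC} and \cite{HP}, the $p$-th root of the left side of \eqref{pis} has a limit as $N\to\infty$, which is at most
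$$2\max\Big\{\Big\|\sum a_j^*a_j\Big\|^{1/2},\ \Big\|\sum a_ja_j^*\Big\|^{1/2}\Big\}.$$
By Jensen's inequality, the $p$-th root of the Gaussian moment is at least this maximum. So for coefficients of a fixed size the constant is asymptotically at most $2$. We have not determined the best constant in \eqref{pis} for scalar coefficients, nor for a fixed $q<\infty$.
\end{rem}

\end{document}
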